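\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\zo}{\{0,1\}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\NS}{\mathbb{NS}}
\newcommand{\infl}{\mathsf{Inf}^1}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal C}

\title{Optimal $\ell_1$ Approximation of Self-Bounding\\ and Low-Influence Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the degree needed to approximate self-bounding functions in $\ell_1$ over the uniform distribution on $\zo^n$. Every $a$-self-bounding function with range $[0,1]$, and more generally every function with this range and total $\ell_1$ influence at most $a$, is $\eps$-close to a polynomial of degree $O(a/\eps)$ in $2^{O(a/\eps)}$ variables. Both bounds are optimal. The bounds of Feldman, Kothari and Vondr\'ak had an extra factor of $\log(1/\eps)$ in the degree and in the exponent. The degree bound comes from a dimension-free Jackson-type inequality: every function has an approximation of degree $O(1/\delta)$ whose $\ell_1$ error is at most a constant times its noise sensitivity at $\delta$. This inequality also gives degree $O(1/\eps^2)$ for halfspaces on the hypercube and $O(\Gamma^2/\eps^2)$ for sets of Gaussian surface area $\Gamma$.

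For $a\ge 1$ our polynomial can also be given spectral norm $2^{\tilde O(a/\eps)}$. As a result, $a$-self-bounding functions are agnostically learnable in time $n^{O(a/\eps)}$ from $2^{\tilde O(a/\eps)}\log n$ examples, compared with the earlier $n^{\tilde O(a/\eps)}$ and $2^{\tilde O(a^2/\eps^2)}\log n$.
\end{abstract}

\section{Introduction}
This paper is about approximating real-valued functions on the hypercube $\zo^n$ by polynomials, when the error is the expected absolute difference at a uniformly random point. Our main example is the class of {\em self-bounding} functions, which originates in work on concentration of measure \cite{BLM00}. A function is $a$-self-bounding if, at every point, the losses caused by flipping single coordinates add up to at most $a$ times its value. The class contains XOS functions ($a=1$), non-negative submodular functions ($a=2$) and $k$-DNF formulas ($a=k$); see \cite{FKV20}.

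Much of the interest in such approximations comes from learning, including the learning of valuation functions \cite{BH11,CKKL12}. If every function in a class is close in $\ell_1$ to a polynomial of degree $d$, then regression learns the class agnostically in time $n^{O(d)}$ \cite{KKMS08}. The degree is thus the exponent of the running time. Passing through the $\ell_2$ norm is wasteful here: self-bounding functions need degree $\Theta(1/\eps^2)$ for $\ell_2$ error $\eps$ \cite{FV15,FV16}, while Feldman, Kothari and Vondr\'ak \cite{FKV20} showed that degree $O(\frac a\eps\log\frac1\eps)$ and $2^{O(\frac a\eps\log\frac1\eps)}$ variables suffice in $\ell_1$. Their lower bounds are $\Omega(a/\eps)$ and $2^{\Omega(a/\eps)}$. The same logarithmic factor appears in the recent Gaussian results that build on their method \cite{PSW26,LMZ26}.

\subsection{Our results}
We close both gaps by showing that the lower bounds are the truth. Our upper bounds use only the fact that an $a$-self-bounding function with range $[0,1]$ has total $\ell_1$ influence $\infl(f)\le a$. Definitions are in Section~\ref{sec:prelims}.

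\paragraph{Structural results:} The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $f:\zo^n\to[0,1]$ be $a$-self-bounding or, more generally, satisfy $\infl(f)\le a$. Let $0<\eps\le a/2$ and $d=a/\eps$. There is a polynomial $p$ of degree $O(d)$ that depends on $2^{O(d)}$ variables and satisfies $\|f-p\|_1\le\eps$. If $a\ge1$, then $p$ can in addition be chosen to have spectral norm $\|\hat p\|_1\le d^{O(d)}$.
\end{theorem}

All hidden constants in this paper are absolute. The spectral norm bound in \cite{FKV20} is $2^{\tilde O(d^2)}$. The heart of Theorem~\ref{thm:main} is the degree bound, which follows from an inequality valid for all functions. Write $\NS_\delta(f)=\E|f(x)-f(y)|$, where $x$ is uniform and $y$ is obtained by flipping each bit of $x$ independently with probability $\delta$.

\begin{theorem}\label{thm:jackson}
For every $f:\zo^n\to\R$ and every integer $k\ge2$ there is a polynomial $p$ of degree at most $5k$ with
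$$\|f-p\|_1\le 12\,\NS_{1/(2k)}(f)\le \frac{12\,\infl(f)}{k}.$$
\end{theorem}

The proof in \cite{FKV20} applies the noise operator $T_\rho$ and truncates the result. With $\rho=1-1/k$, the bound on the discarded part falls to $\eps$ only at degree about $k\log(1/\eps)$. We use a different polynomial. By passing to level sets we may assume that $f$ is Boolean, say with noise sensitivity $\nu$. Its degree-$k$ truncation $r$ has $\ell_2$ error at most $\sqrt\nu$. Composing $r$ with a smooth rounding function $\Phi$ squares the error, so $\Phi(r)$ is $O(\nu)$-close to $f$ in $\ell_1$. This function no longer has low degree. However, $\Phi(r)-T_\rho\Phi(r)$ is an average of products $uv$ in which $v$ has degree $k$ and both factors have $\ell_2$ norm $O(\sqrt\nu)$ on average. Our key estimate is that the product of a high-degree function and a low-degree function decays quickly in $\ell_1$ under noise. It lets us truncate $u$ and then invert $\mathrm{Id}-T_\rho$, at a total cost of $O(\nu)$.

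Theorem~\ref{thm:jackson} also removes the factor $\log(1/\eps)$ from the bound for halfspaces in \cite{FKV20}, and from the bound of Pesenti, Slot and Wiedmer \cite{PSW26} for sets of bounded Gaussian surface area (Corollaries~\ref{cor:half} and~\ref{cor:gauss}).

\paragraph{Algorithmic applications:} Used in known regression algorithms, Theorem~\ref{thm:main} gives the following. Let $\C_a$ be the class of all $f:\zo^n\to[0,1]$ with $\infl(f)\le a$.

\begin{theorem}\label{thm:learn}
Let $n\ge2$, $a\ge1$, $0<\eps\le1/2$ and $d=a/\eps$. Over the uniform distribution, $\C_a$ is agnostically learnable with excess $\ell_1$ error $\eps$ in time $n^{O(d)}$ from $d^{O(d)}\log n$ random examples. With value queries to a target with range $[0,1]$, it is agnostically learnable in time $\mathrm{poly}(n)\cdot d^{O(d)}$.
\end{theorem}

The three corresponding bounds in \cite{FKV20} are $n^{\tilde O(d)}$, $2^{\tilde O(d^2)}\log n$ and $\mathrm{poly}(n)\cdot 2^{\tilde O(d^2)}$.

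\paragraph{Lower bounds:} In Theorem~\ref{thm:main}, the degree and the logarithm of the number of variables are optimal up to constant factors, already for self-bounding functions. Section~\ref{sec:lower} includes a short proof. It is shown in \cite{FKV20} that learning $a$-self-bounding functions in time $n^{o(d)}$ would yield an $n^{o(k)}$ algorithm for learning $k$-juntas, and that $2^{\Omega(d)}$ examples or queries are necessary. So the exponent in our $n^{O(d)}$ bound has the right order if juntas are hard to learn. The exponents in our bounds on spectral norm, examples and queries are within a factor $O(\log d)$ of optimal; we do not close this last gap.

\subsection{Related work}
Cheraghchi, Klivans, Kothari and Lee \cite{CKKL12} used noise stability to approximate submodular functions with degree $O(1/\eps^2)$. Feldman and Vondr\'ak extended Friedgut's junta theorem \cite{Fri98} to real-valued functions \cite{FV16}. They also found the $\ell_2$ degree of submodular, XOS and self-bounding functions, up to a logarithmic factor in the first case \cite{FV15}. Their bound of $\tilde O(\eps^{-4/5})$ for the submodular subclass is not improved here.

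For Boolean functions, noise sensitivity bounds the {\em squared} $\ell_2$ error of Fourier truncation \cite{KOS04}. Theorem~\ref{thm:jackson} gives the same bound for the $\ell_1$ error of another polynomial. For Gaussian halfspaces, degree $O(1/\eps^2)$ was obtained by Diakonikolas, Kane and Nelson \cite{DKN10} with a one-dimensional construction. For general sets of Gaussian surface area $\Gamma$, the bound $O(\Gamma^2/\eps^4)$ of \cite{KOS08} was improved to $O(\Gamma^2\log(1/\eps)/\eps^2)$ in \cite{PSW26}. Lee, Mehrotra and Zampetakis \cite{LMZ26} achieve that degree with non-negative polynomials; ours need not be non-negative.

The decay under noise of functions with no low-degree Fourier coefficients is the subject of the heat-smoothing problem of Mendel and Naor \cite{MN14}; see also \cite{HMO17}. In $\ell_1$, the related reverse Bernstein inequality is false \cite{IVX}. Our estimate applies only to products, and measures the two factors in $\ell_2$.

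Kelman, Kindler, Lifshitz, Minzer and Safra \cite{KKLMS20} proved that, for constant error, the spectrum of a Boolean function of constant variance and total influence $K$ is concentrated on $2^{O(K\log K)}$ coefficients. They deduced an agnostic learning algorithm with queries and noted that their method extends to real-valued functions. Our Lemma~\ref{lem:coeff} is a version of their concentration result. Its proof uses random partitions and hypercontractivity as they do, together with the row-and-column argument familiar from Bohnenblust--Hille inequalities (see \cite{PT26,Iva26,STV26} for recent versions). Our contribution in that part is to obtain small spectral norm together with the optimal degree.

\section{Preliminaries}\label{sec:prelims}

\subsection{Self-bounding functions and influences}
Unless stated otherwise, $x$ is uniform in $\zo^n$ and $\|f\|_\kappa=(\E|f(x)|^\kappa)^{1/\kappa}$. We write $\oplus$ for addition modulo 2, $e_i$ for the $i$-th unit vector, and $t_+=\max\{t,0\}$.

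\begin{definition}
A function $f:\zo^n\to[0,1]$ is $a$-self-bounding if $\sum_{i=1}^n(f(x)-f(x\oplus e_i))_+\le af(x)$ for every $x$.
\end{definition}

\begin{definition}
For $f:\zo^n\to\R$, put $\infl_i(f)=\frac12\E|f(x)-f(x\oplus e_i)|$. The total $\ell_1$ influence of $f$ is $\infl(f)=\sum_i\infl_i(f)$.
\end{definition}

By symmetry, $\infl_i(f)=\E(f(x)-f(x\oplus e_i))_+$. Hence an $a$-self-bounding function has $\infl(f)\le a\|f\|_1\le a$, as observed in \cite{FV16}.

\begin{definition}
Let $\mu_\delta$ be the distribution on $\zo^n$ with independent bits of mean $\delta$. The noise sensitivity of $f:\zo^n\to\R$ is $\NS_\delta(f)=\E_{x,\,z\sim\mu_\delta}|f(x)-f(x\oplus z)|$.
\end{definition}

For $\zo$-valued functions this is the usual notion. For real-valued functions it differs from the quantity in \cite{FKV20}, where the average over $z$ is inside the absolute value. Apply the bits of $z$ one at a time. Before step $i$ the current point is uniform and independent of $z_i$, so the triangle inequality gives
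\begin{equation}\label{eq:ns-inf}
\NS_\delta(f)\le2\delta\cdot\infl(f).
\end{equation}
Let $g_\theta$ be the indicator of the level set $\{x:f(x)>\theta\}$. Since $|f(x)-f(y)|=\int|g_\theta(x)-g_\theta(y)|\,d\theta$, we have the standard coarea formulas
\begin{equation}\label{eq:coarea}
\NS_\delta(f)=\int\NS_\delta(g_\theta)\,d\theta,\qquad \infl(f)=\int\infl(g_\theta)\,d\theta .
\end{equation}

\subsection{Fourier analysis on the Boolean cube}
See \cite{OD14} for the facts in this section. We write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. The parts of this sum with $|S|\le k$ and $|S|>k$ are $f_{\le k}$ and $f_{>k}$. The {\em spectral norm} $\|\hat f\|_1=\sum_S|\hat f(S)|$ is submultiplicative. For $A\subseteq[n]$ let $\partial_Af=\sum_{S\supseteq A}\hat f(S)\chi_{S\setminus A}$, so that $\infl_i(f)=\|\partial_if\|_1$. Averaging $f$ over the variables outside a set $I$ gives $f_I=\sum_{S\subseteq I}\hat f(S)\chi_S$. This operation does not increase the $\ell_1$ norm, the degree or the spectral norm.

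For every $\sigma>0$ define $T_\sigma f=\sum_S\sigma^{|S|}\hat f(S)\chi_S$. When $\sigma=1-2\delta\le1$ we have $T_\sigma f(x)=\E_{z\sim\mu_\delta}f(x\oplus z)$. In that case $T_\sigma$ does not increase any $\ell_\kappa$ norm ($\kappa\ge1$) or the total $\ell_1$ influence, and
\begin{equation}\label{eq:energy}
\E_{x,\,z\sim\mu_\delta}(f(x)-f(x\oplus z))^2=\sum_S2(1-\sigma^{|S|})\hat f(S)^2 .
\end{equation}
We use two consequences of the hypercontractive inequality \cite[Ch.~9]{OD14}. For every $f$, every $k$ and $1<\kappa\le2$,
\begin{equation}\label{eq:hyper}
\|f_{\le k}\|_2\le(\kappa-1)^{-k/2}\|f\|_\kappa
\qquad\text{and}\qquad
\|f\|_2\le e^{\deg f}\|f\|_1 .
\end{equation}

\section{Structural results}
Throughout this section $k\ge2$ is an integer, $\rho=1-1/k$, and $z$ is drawn from $\mu_{1/(2k)}$. Note that $\rho^k\le1/e$.

\subsection{Approximation by low-degree polynomials}
We start with the estimate for products. Its second factor involves the noise operator with a parameter larger than 1, which is harmless when $v$ has low degree.

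\begin{lemma}\label{lem:product}
For all $u,v:\zo^n\to\R$ and $\sigma\in(0,1]$,
$$\|T_\sigma(uv)\|_1\le\|T_{\sqrt\sigma}\,u\|_2\cdot\|T_{1/\sigma}\,v\|_2 .$$
\end{lemma}
\begin{proof}
We use the following form of Plancherel's identity for a biased product measure:
\begin{equation}\label{eq:biased}
T_\sigma(uv)=\sum_{A\subseteq[n]}(1-\sigma^2)^{|A|}\,(T_\sigma\partial_Au)\,(T_\sigma\partial_Av).
\end{equation}
By bilinearity it suffices to check it for $u=\chi_S$ and $v=\chi_{S'}$. The right side is then $\chi_{S\triangle S'}$ times
$$\sigma^{|S\triangle S'|}\sum_{A\subseteq S\cap S'}(1-\sigma^2)^{|A|}(\sigma^2)^{|S\cap S'|-|A|}=\sigma^{|S\triangle S'|},$$
as required. Next, for any function $w$ and any $t\ge0$, Parseval's identity and the binomial theorem give
\begin{equation}\label{eq:binom}
\sum_At^{|A|}\|T_\sigma\partial_Aw\|_2^2=\sum_S(t+\sigma^2)^{|S|}\hat w(S)^2 .
\end{equation}
Put $t_1=\sigma-\sigma^2$ and $t_2=\sigma^{-2}-\sigma^2$. Since $\sigma^{-1}+\sigma\ge1+\sigma$,
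$$t_1t_2=(1-\sigma)(1-\sigma^2)(\sigma^{-1}+\sigma)\ge(1-\sigma^2)^2 .$$
Apply the Cauchy--Schwarz inequality to \eqref{eq:biased}, first over $x$ and then over $A$:
\begin{align*}
\|T_\sigma(uv)\|_1&\le\sum_A(t_1t_2)^{|A|/2}\,\|T_\sigma\partial_Au\|_2\,\|T_\sigma\partial_Av\|_2\\
&\le\Big(\sum_At_1^{|A|}\|T_\sigma\partial_Au\|_2^2\Big)^{1/2}\Big(\sum_At_2^{|A|}\|T_\sigma\partial_Av\|_2^2\Big)^{1/2}.
\end{align*}
By \eqref{eq:binom}, the last two factors are $\|T_{\sqrt\sigma}u\|_2$ and $\|T_{1/\sigma}v\|_2$.
\end{proof}

Define a linear operator $R$ by
$$Rw=\sum_{S\ne\emptyset}\frac{\hat w(S)}{1-\rho^{|S|}}\,\chi_S=\sum_{j\ge0}T_{\rho^j}(w-\E w).$$
It does not increase the degree, and every function $w$ satisfies
\begin{equation}\label{eq:invert}
w=\E w+R(w-T_\rho w).
\end{equation}

\begin{corollary}\label{cor:resolvent}
If $v$ has degree at most $k$, then $\|R(u_{>4k}\cdot v)\|_1\le1.6\,\|u\|_2\|v\|_2$ for every $u$.
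\end{corollary}
\begin{proof}
The function $u_{>4k}v$ has mean zero by orthogonality. By Lemma~\ref{lem:product},
$$\|T_\sigma(u_{>4k}v)\|_1\le\sigma^{2k}\|u\|_2\cdot\sigma^{-k}\|v\|_2=\sigma^k\|u\|_2\|v\|_2 .$$
For $\sigma=\rho^j$ we have $\sigma^k\le e^{-j}$, and $\sum_{j\ge0}e^{-j}<1.6$.
\end{proof}

We now describe the approximating polynomial. Let $\Phi:\R\to[0,1]$ be given by $\Phi(0)=0$ and $\Phi'(t)=4(\min\{t,1-t\})_+$. Then $\Phi(1)=1$, and $\Phi'$ is 4-Lipschitz and vanishes at $0$ and $1$. Let
$$\Psi(s,t)=\int_0^1\Phi'(s+\lambda(t-s))\,d\lambda,\qquad\text{so that}\qquad\Phi(s)-\Phi(t)=\Psi(s,t)(s-t).$$
The function $\Psi$ takes values in $[0,2]$, is 2-Lipschitz in each argument, and has $\Psi(s,s)=\Phi'(s)$. Therefore, for $b\in\zo$ and all real $s,t$,
\begin{equation}\label{eq:round}
|\Phi(s)-b|\le2(s-b)^2,\qquad|\Psi(s,t)|\le4|s-b|+2|s-t| .
\end{equation}
Given a polynomial $r$ of degree at most $k$, put
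$$u_z(x)=\Psi(r(x),r(x\oplus z)),\qquad v_z(x)=r(x)-r(x\oplus z),$$
and
$$P_r=\E[\Phi(r)]+R\big(\E_z[(u_z)_{\le4k}\cdot v_z]\big).$$
Each $v_z$ has degree at most $k$, so $P_r$ has degree at most $5k$. The next lemma turns a bound on the squared $\ell_2$ error of $r$ into a bound on the $\ell_1$ error of $P_r$.

\begin{lemma}\label{lem:boost}
Let $g:\zo^n\to\zo$ and let $r$ have degree at most $k$. If $\|g-r\|_2^2\le\nu$ and $\E_z\|v_z\|_2^2\le\nu$, then $\|g-P_r\|_1\le12\nu$.
\end{lemma}
\begin{proof}
By \eqref{eq:round} with $b=g(x)$, we have $\|g-\Phi(r)\|_1\le2\nu$ and $\|u_z\|_2\le4\sqrt\nu+2\|v_z\|_2$. By the definition of $\Psi$,
$$\Phi(r)-T_\rho\Phi(r)=\E_z[u_zv_z].$$
So \eqref{eq:invert} gives $\Phi(r)-P_r=\E_z\,R((u_z)_{>4k}\cdot v_z)$. By Corollary~\ref{cor:resolvent},
$$\|\Phi(r)-P_r\|_1\le1.6\,\E_z\big[(4\sqrt\nu+2\|v_z\|_2)\,\|v_z\|_2\big]\le1.6\,(4\nu+2\nu).$$
The two errors add up to at most $11.6\nu$.
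\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jackson}]
First let $g$ be $\zo$-valued and $\nu=\NS_{1/(2k)}(g)$. By \eqref{eq:energy},
\begin{equation}\label{eq:nu}
\nu=\sum_S2(1-\rho^{|S|})\hat g(S)^2 .
\end{equation}
Take $r=g_{\le k}$. For $|S|>k$ we have $2(1-\rho^{|S|})\ge2(1-1/e)>1$, so $\|g-r\|_2^2\le\nu$. Applying \eqref{eq:energy} to $r$ shows that $\E_z\|v_z\|_2^2\le\nu$. Lemma~\ref{lem:boost} now gives a polynomial of degree at most $5k$ with error at most $12\nu$.

For general $f$, let $p_\theta$ be this polynomial for the level set $g_\theta$. There are only finitely many distinct level sets, and $f=\min f+\int_{\min f}^{\max f}g_\theta\,d\theta$. Put $p=\min f+\int_{\min f}^{\max f}p_\theta\,d\theta$. By \eqref{eq:coarea},
$$\|f-p\|_1\le12\int\NS_{1/(2k)}(g_\theta)\,d\theta=12\,\NS_{1/(2k)}(f).$$
The second inequality of the theorem is \eqref{eq:ns-inf}.
\end{proof}

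\paragraph{Application to halfspaces and Gaussian surface area.}
Peres's theorem states that $\NS_\delta(f)=O(\sqrt\delta)$ for every halfspace $f$ \cite[Sec.~5.5]{OD14}. Taking $k=O(1/\eps^2)$ gives the following.

\begin{corollary}\label{cor:half}
For $\eps\in(0,1)$, every halfspace on $\zo^n$ is within $\ell_1$ distance $\eps$ of a polynomial of degree $O(1/\eps^2)$.
\end{corollary}

Since Theorem~\ref{thm:jackson} is dimension-free, it passes to Gaussian space by the usual limiting argument.

\begin{corollary}\label{cor:gauss}
Let $X,Y$ be standard Gaussian vectors in $\R^n$ with correlation $1-1/k$. For every $f:\R^n\to\R$ with $\E|f(X)|<\infty$ there is a polynomial $p$ of degree at most $5k$ with
$$\E|f(X)-p(X)|\le12\,\E|f(X)-f(Y)|.$$
\end{corollary}
\begin{proof}
Suppose first that $f$ is bounded and continuous. Split $nN$ bits into $n$ blocks of size $N$. Let the $i$-th coordinate of $X_N\in\R^n$ be $N^{-1/2}\sum_j(-1)^{x_j}$, with $j$ ranging over block $i$. Apply Theorem~\ref{thm:jackson} to $f(X_N)$ and average the polynomial over all permutations within blocks. This does not increase the error, and the result has the form $p_N(X_N)$ with $\deg p_N\le5k$. By the central limit theorem, $\NS_{1/(2k)}(f(X_N))\to\E|f(X)-f(Y)|$.

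Each moment of $X_N$ is bounded uniformly in $N$. Hence, for every polynomial $q$ of degree at most $5k$,
$$\E|q(X_N)|\to\E|q(X)|\qquad\text{and}\qquad\E|f(X_N)-q(X_N)|\to\E|f(X)-q(X)|.$$
These quantities are Lipschitz in the coefficients of $q$, uniformly in $N$, so the convergence is uniform on bounded sets of coefficients. As $\E|q(X)|$ is a norm on a finite-dimensional space, for large $N$ we get $\E|q(X_N)|\ge\frac12\E|q(X)|$ for all such $q$. So the sequence $p_N$ is bounded, and any of its limit points has the required property.

For general $f$, take bounded continuous functions that converge to $f$ in $L_1$. Their polynomials form a bounded sequence, and we again take a limit point.
\end{proof}

Let $f$ be the indicator of a Borel set with Gaussian surface area $\Gamma$ and boundary of measure zero. Then $\E|f(X)-f(Y)|\le\Gamma\sqrt{\pi/k}$ by \cite[Cor.~14]{KOS08}. So degree $O(1+\Gamma^2/\eps^2)$ suffices for error $\eps$. Polynomial threshold functions of degree $t$ have $\Gamma=O(t)$ \cite{Kan11}. For them we obtain degree $O(t^2/\eps^2)$, which matches the lower bound of \cite{DKPZ21}.

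\subsection{Approximation by juntas}
To bound the number of variables we run Friedgut's argument \cite{Fri98} on a well-chosen family of level sets.

\begin{lemma}\label{lem:junta}
Let $f:\zo^n\to[0,1]$ have $\infl(f)\le a$, where $a>0$. There is a set $I$ of at most $k^39^k$ variables with $\|f-f_I\|_1\le4a/k$.
\end{lemma}
\begin{proof}
Let $\eta=a/k$. By \eqref{eq:coarea}, $\int_0^\eta\sum_{j\ge0}\infl(g_{\theta+j\eta})\,d\theta\le a$. So for some $\theta\in[0,\eta)$ the functions $h_j=g_{\theta+j\eta}$ satisfy $\sum_{j\ge0}\infl(h_j)\le k$. The function $F=\eta\sum_{j\ge0}h_j$ differs from $f$ by at most $\eta$ at every point. Let $\tau=9^{-k}k^{-2}$ and $I=\{i:\sum_j\infl_i(h_j)>\tau\}$. Then $|I|\le k/\tau=k^39^k$.

Fix $h=h_j$. Since $|\partial_ih|\in\{0,\frac12\}$, we have $\|\partial_ih\|_2^2=\frac12\infl_i(h)$ and $\|\partial_ih\|_{4/3}^2\le\infl_i(h)^{3/2}$. Since $h$ is $\zo$-valued, $\|h-h_I\|_1=2\,\E[h_I(1-h_I)]=2\|h-h_I\|_2^2$. Split the last quantity at degree $k$ and use \eqref{eq:hyper} with $\kappa=4/3$:
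\begin{align*}
\|h-h_I\|_1&\le\frac2k\sum_i\|\partial_ih\|_2^2+2\sum_{i\notin I}\|(\partial_ih)_{\le k-1}\|_2^2\\
&\le\Big(\frac1k+2\cdot3^{k-1}\sqrt\tau\Big)\infl(h)\le\frac2k\,\infl(h).
\end{align*}
Summing over $j$ gives $\|F-F_I\|_1\le2\eta$. Hence $\|f-f_I\|_1\le4\eta$.
\end{proof}

\subsection{Approximation with small spectral norm}
We first show that the low-degree part of a bounded function of low influence is close to a polynomial of small spectral norm. As discussed in the introduction, this is a form of the concentration theorem of \cite{KKLMS20}.

\begin{lemma}\label{lem:coeff}
There is a constant $C$ such that for every integer $D\ge1$ and every $w:\zo^n\to[-1,1]$,
$$\sum_{|S|\le D}|\hat w(S)|^{2-1/(CD)}\le CD^2\,(1+\infl(w)).$$
\end{lemma}
\begin{proof}
Define two sequences by
$$d_0=1,\quad d_{j+1}=2d_j+2-\lceil2\sqrt{d_j}\,\rceil,\qquad\qquad\gamma_0=\frac12,\quad\frac1{\gamma_{j+1}}=\frac2{\gamma_j}+\frac12 .$$
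The integers $d_j$ increase strictly, and $2d_j(1-d_j^{-1/2})\le d_{j+1}\le2d_j$. So they eventually grow geometrically, $\sum_jd_j^{-1/2}$ converges, and $c2^j\le d_j\le2^j$ for a constant $c>0$. Also $1/\gamma_j=\frac52\cdot2^j-\frac12\ge2^{j+1}$, which implies $(1-\gamma_j)^{d_j}\ge1-\gamma_jd_j\ge1/2$. We claim that for all $n$ and $w$,
\begin{equation}\label{eq:induct}
\sum_{|S|\le d_j}|\hat w(S)|^{2-\gamma_j}\le4^j(1+\infl(w)).
\end{equation}
The lemma follows by taking the least $j$ with $d_j\ge D$, since then $2^j=O(D)$ and all $|\hat w(S)|\le1$.

For $j=0$ the claim follows from $|\hat w(S)|\le1$ and $|\hat w(\{i\})|\le\infl_i(w)$. Assume it for $j$, and write $\gamma=\gamma_j$ and $\gamma'=\gamma_{j+1}$. Fix a partition $[n]=A\cup B$. Let $U$ and $V$ range over the subsets of size at most $d_j$ of $A$ and $B$, respectively. Put
$$c_{UV}=|\hat w(U\cup V)|,\qquad\alpha_U=\Big(\sum_Vc_{UV}^2\Big)^{1/2},\qquad\beta_V=\Big(\sum_Uc_{UV}^2\Big)^{1/2}.$$
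For $y\in\zo^B$ let $w_y$ be the corresponding restriction of $w$ to $\zo^A$. The function $y\mapsto\widehat{w_y}(U)$ has Fourier coefficient $\hat w(U\cup V)$ at $V$. So \eqref{eq:hyper} with $\kappa=2-\gamma$ gives $\alpha_U^{2-\gamma}\le2\,\E_y|\widehat{w_y}(U)|^{2-\gamma}$. We have $\E_y\infl(w_y)\le\infl(w)$, so by the inductive hypothesis
$$\sum_U\alpha_U^{2-\gamma}\le K,\qquad\text{where } K=2\cdot4^j(1+\infl(w)).$$
Likewise $\sum_V\beta_V^{2-\gamma}\le K$. When $c_{UV}\ne0$,
$$c_{UV}^{2-\gamma'}=(\alpha_U^2\beta_V^2)^{\gamma'/2}\,(c_{UV}^2\alpha_U^{-\gamma})^{\gamma'/\gamma}\,(c_{UV}^2\beta_V^{-\gamma})^{\gamma'/\gamma},$$
and the three outer exponents add up to 1. Summed over such pairs $U,V$, the three expressions in parentheses are at most $\|w\|_2^4\le1$, $K$ and $K$, respectively. By H\"older's inequality, $\sum_{U,V}c_{UV}^{2-\gamma'}\le K$.

Now choose the partition uniformly at random. A set $S$ with $|S|\le d_{j+1}$ is missing from the last sum only if $\big||S\cap A|-|S\cap B|\big|\ge2d_j+2-|S|\ge2\sqrt{d_j}$. By Chebyshev's inequality this has probability at most $|S|/(4d_j)\le1/2$. Taking expectations gives $\sum_{|S|\le d_{j+1}}|\hat w(S)|^{2-\gamma'}\le2K$, which is \eqref{eq:induct} for $j+1$.
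\end{proof}

\begin{corollary}\label{cor:sparse}
Let $L\ge1$, $\zeta\in(0,1]$ and $D\ge1$. If $\|w\|_\infty\le L$ and $\infl(w)\le L$, then there is a polynomial $w'$ of degree at most $D$ and spectral norm $(2DL/\zeta)^{O(D)}$ with $\|w_{\le D}-w'\|_2\le\zeta$.
\end{corollary}
\begin{proof}
Keep the terms of $w_{\le D}$ with $|\hat w(S)|>\tau L$. Their spectral norm is at most $\|w\|_2^2/(\tau L)\le L/\tau$. By Lemma~\ref{lem:coeff} applied to $w/L$, the squares of the remaining coefficients of $w_{\le D}$ add up to at most $2CD^2L^2\tau^{1/(CD)}$. Choose $\tau$ so that this equals $\zeta^2$.
\end{proof}

We want to apply this to the two factors in the definition of $P_r$. The obstacle is that Fourier truncation need not preserve bounds on the $\ell_\infty$ norm or the $\ell_1$ influence. We therefore choose $r$ more carefully, using a standard amplification polynomial.

\begin{lemma}\label{lem:spectral}
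For every $f:\zo^n\to[0,1]$ there is a polynomial $p$ of degree at most $5k$ and spectral norm $k^{O(k)}$ with $\|f-p\|_1\le(12\,\infl(f)+264)/k$.
\end{lemma}
\begin{proof}
Since $f=\int_0^1g_\theta\,d\theta$, by \eqref{eq:coarea} and convexity it suffices to treat a $\zo$-valued function $g$. We may assume $\infl(g)\le k$, as otherwise $p=0$ works. Let $\nu=\NS_{1/(2k)}(g)$ and $\zeta=k^{-3}$.

{\em Choice of $r$.} Let $\psi(t)=\sum_{j\ge m/2}\binom mjt^j(1-t)^{m-j}$. On $[0,1]$ we have $0\le\psi\le1$, and Markov's inequality gives $1-\psi(t)\le2(1-t)$. By Hoeffding's inequality we can choose $m=O(\log k)$ so that $\psi\le\zeta$ on $[0,1/e]$. Put
$$s=\psi(T_\rho)g=\sum_S\psi(\rho^{|S|})\hat g(S)\chi_S,\qquad r=s_{\le k}.$$
Then $\|s-r\|_2\le\zeta$ and $\|r\|_2\le1$. The absolute values of the coefficients of $\psi$ add up to at most $3^m$. Hence $\|s\|_\infty\le3^m$ and $\infl(s)\le3^mk$, and both bounds are $k^{O(1)}$.

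For every $S$ we have $(\hat g(S)-\hat r(S))^2\le2(1-\rho^{|S|})\hat g(S)^2$. For $|S|\le k$ this follows from $(1-\psi(t))^2\le2(1-t)$, and for $|S|>k$ from $2(1-\rho^{|S|})>1$. Also $|\hat r(S)|\le|\hat g(S)|$. By \eqref{eq:energy} and \eqref{eq:nu}, both hypotheses of Lemma~\ref{lem:boost} hold. Therefore $\|g-P_r\|_1\le12\nu\le12\,\infl(g)/k$.

{\em Replacing the factors.} Let $\tilde u_z(x)=\Psi(s(x),s(x\oplus z))$. The properties of $\Psi$ give
$$\|\tilde u_z\|_\infty\le2,\qquad\infl(\tilde u_z)\le4\,\infl(s),\qquad\|\tilde u_z-u_z\|_2\le4\zeta .$$
Apply Corollary~\ref{cor:sparse} to $\tilde u_z$ with $D=4k$ and to $s$ with $D=k$. We obtain $u'_z$ of degree at most $4k$ and $r'$ of degree at most $k$, both of spectral norm $k^{O(k)}$, such that $\|(u_z)_{\le4k}-u'_z\|_2\le5\zeta$ and $\|r-r'\|_2\le\zeta$. Let $v'_z(x)=r'(x)-r'(x\oplus z)$ and
$$p=\E[\Phi(r)]+R\big(\E_z[u'_zv'_z]\big).$$
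The operator $R$ multiplies each Fourier coefficient by at most $k$. So $p$ has spectral norm $k^{O(k)}$, and its degree is at most $5k$.

{\em The cost of the replacement.} We have $P_r-p=Rw$, where $w=\E_z[(u_z)_{\le4k}v_z-u'_zv'_z]$. By the Cauchy--Schwarz inequality,
$$\|w\|_1\le\E_z\big[\|u_z\|_2\|v_z-v'_z\|_2+\|(u_z)_{\le4k}-u'_z\|_2\|v'_z\|_2\big]\le2\cdot2\zeta+5\zeta\cdot4=24\zeta .$$
The norm $\|T_{\rho^j}(w-\E w)\|_1$ is at most $2\|w\|_1$. As $\deg w\le5k$, by \eqref{eq:hyper} it is also at most $\rho^j\|w\|_2\le\rho^je^{5k}\|w\|_1$. Use the first bound for $j<5k^2$ and the second for all other $j$. This gives $\|Rw\|_1\le(10k^2+k)\|w\|_1\le264/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lceil16d\rceil$. Take the polynomial $q$ from Theorem~\ref{thm:jackson} and the set $I$ from Lemma~\ref{lem:junta}, and let $p=q_I$. Then $p$ has degree at most $5k$, depends on at most $k^39^k$ variables, and
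$$\|f-p\|_1\le\|f-f_I\|_1+\|(f-q)_I\|_1\le\frac{4a}k+\frac{12a}k\le\eps .$$
If $a\ge1$, let $k=\lceil280d\rceil$ and take $q$ from Lemma~\ref{lem:spectral} instead. The error is then at most $(16a+264)/k\le\eps$, and $\|\hat p\|_1\le\|\hat q\|_1\le d^{O(d)}$.
\end{proof}

\section{Algorithmic applications}
The algorithms in this section are the ones used in \cite{FV16,FKV20}; the improvement comes from Theorem~\ref{thm:main}.

\begin{definition}
An algorithm agnostically learns a class $\C$ with excess $\ell_1$ error $\eps$ if the following holds for every distribution of pairs $(x,y)\in\zo^n\times\R$ with $x$ uniform and $\E|y|<\infty$. Given independent examples, with probability at least $2/3$ it outputs $h$ such that $\E|h(x)-y|\le\inf_{f\in\C}\E|f(x)-y|+\eps$. In the value query version, $y$ is a function of $x$ that the algorithm can evaluate at any point.
\end{definition}

We rely on two known results. The first is a uniform convergence bound \cite{KST08}. Consider linear combinations of $N$ features with values in $[-1,1]$, whose coefficients have absolute values adding up to at most $W\ge1$. On $m$ examples with labels in $[0,1]$, the largest difference between empirical and true $\ell_1$ error over these combinations has expectation $O(W\sqrt{\log(2N)/m})$.

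The second is the algorithm of Gopalan, Kalai and Klivans \cite{GKK08} (see also \cite{FKV13}). Given value queries to $F:\zo^n\to[-1,1]$, it runs in time $\mathrm{poly}(n,W,1/\eps)$ and with probability at least $2/3$ finds $h$ with $\|F-h\|_1\le\min\{\|F-p\|_1:\|\hat p\|_1\le W\}+\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Theorem~\ref{thm:main}, each $f\in\C_a$ is $\eps/2$-close to a polynomial $p$ of degree at most $D=O(d)$ and spectral norm at most $W=d^{O(d)}$. There are $N\le(n+1)^D$ parities of degree at most $D$, and $|\hat p(S)|\le\|p\|_1\le2$. So we may also assume $W\le2N$.

Clip the labels to $[0,1]$. This changes the error of all $[0,1]$-valued hypotheses by the same amount. Draw $m=O(W^2\log(2N)/\eps^2)$ examples. By linear programming, minimize the empirical $\ell_1$ error over polynomials of degree at most $D$ and spectral norm at most $W$. With probability at least $2/3$ all empirical errors are within $\eps/4$ of the true ones, and then the minimizer has excess error at most $\eps$. Clipping its values to $[0,1]$ does not increase its error. We have $m\le d^{O(d)}\log n$, and the running time is polynomial in $N$ and $m$, both of which are $n^{O(d)}$.

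With value queries, run the algorithm of \cite{GKK08} with parameters $W$ and $\eps/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
The lower bounds on the degree and on the number of variables are known \cite{FV16,FKV20}. For completeness we give one function that shows both and also bounds the spectral norm. It combines the parity example and the rescaling from \cite{FKV20} with the address function.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/8$, $k=\lfloor a/(24\eps)\rfloor\ge1$ and $n\ge2k+2^k$. There is an $a$-self-bounding $f:\zo^n\to[0,1]$ such that every $p$ with $\|f-p\|_1\le\eps$ has degree greater than $k$, depends on at least $\frac34\cdot2^k$ variables, and has spectral norm at least $3\eps\,2^k$.
\end{theorem}
\begin{proof}
Use an address $b\in\zo^k$, one bit $y_c$ for each $c\in\zo^k$, and $k$ further bits $w_1,\dots,w_k$. Let
$$\xi=(-1)^{y_b+w_1+\dots+w_k},\qquad f=1-4\eps+4\eps\,\xi .$$
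Where $\xi=-1$, no flip decreases $f$. Where $\xi=1$, we have $f=1$ and at most $2k+1\le3k$ flips decrease $f$, each by $8\eps$. Since $24k\eps\le a$, the function $f$ is $a$-self-bounding.

Suppose that $\|f-p\|_1\le\eps$. Then $\E[p\xi]\ge\E[f\xi]-\eps=3\eps$. Every non-zero Fourier coefficient of $\xi$ has absolute value $2^{-k}$ and degree greater than $k$. This gives the bounds on the degree and the spectral norm. If $p$ does not depend on $y_c$, then its error conditioned on $b=c$ is at least $4\eps$. This can happen for at most a quarter of the addresses $c$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together show that, in this range of parameters, $\eps$-approximating $a$-self-bounding functions in $\ell_1$ takes degree $\Theta(a/\eps)$ and $2^{\Theta(a/\eps)}$ variables in the worst case.

\begin{thebibliography}{KKLMS20}
\small
\bibitem[BH11]{BH11} M.-F. Balcan and N. Harvey. Learning submodular functions. {\em STOC}, 2011.
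\bibitem[BLM00]{BLM00} S. Boucheron, G. Lugosi and P. Massart. A sharp concentration inequality with applications. {\em Random Structures and Algorithms} 16, 2000.
\bibitem[CKKL12]{CKKL12} M. Cheraghchi, A. Klivans, P. Kothari and H. Lee. Submodular functions are noise stable. {\em SODA}, 2012.
\bibitem[DKN10]{DKN10} I. Diakonikolas, D. Kane and J. Nelson. Bounded independence fools degree-2 threshold functions. {\em FOCS}, 2010.
\bibitem[DKPZ21]{DKPZ21} I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. {\em COLT}, 2021.
\bibitem[FKV13]{FKV13} V. Feldman, P. Kothari and J. Vondr\'ak. Representation, approximation and learning of submodular functions using low-rank decision trees. {\em COLT}, 2013.
\bibitem[FKV20]{FKV20} V. Feldman, P. Kothari and J. Vondr\'ak. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. {\em Theoretical Computer Science} 808, 2020. arXiv:1404.4702.
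\bibitem[Fri98]{Fri98} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. {\em Combinatorica} 18, 1998.
\bibitem[FV15]{FV15} V. Feldman and J. Vondr\'ak. Tight bounds on low-degree spectral concentration of submodular and XOS functions. {\em FOCS}, 2015.
\bibitem[FV16]{FV16} V. Feldman and J. Vondr\'ak. Optimal bounds on approximation of submodular and XOS functions by juntas. {\em SIAM Journal on Computing} 45, 2016.
\bibitem[GKK08]{GKK08} P. Gopalan, A. Kalai and A. Klivans. Agnostically learning decision trees. {\em STOC}, 2008.
\bibitem[HMO17]{HMO17} S. Heilman, E. Mossel and K. Oleszkiewicz. Strong contraction and influences in tail spaces. {\em Transactions of the AMS} 369, 2017.
\bibitem[Iva26]{Iva26} P. Ivanisvili. Polynomial growth of Bohnenblust--Hille constants on the Hamming cube. arXiv:2609.12427, 2026.
\bibitem[IVX]{IVX} P. Ivanisvili, R. Vershynin and X. Xie. Jackson's inequality on the hypercube. Preprint.
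\bibitem[Kan11]{Kan11} D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. {\em Computational Complexity} 20, 2011.
\bibitem[KKLMS20]{KKLMS20} E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier--entropy conjecture? {\em FOCS}, 2020. arXiv:1911.10579.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. {\em SIAM Journal on Computing} 37, 2008.
\bibitem[KOS04]{KOS04} A. Klivans, R. O'Donnell and R. Servedio. Learning intersections and thresholds of halfspaces. {\em Journal of Computer and System Sciences} 68, 2004.
\bibitem[KOS08]{KOS08} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. {\em FOCS}, 2008.
\bibitem[KST08]{KST08} S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. {\em NIPS}, 2008.
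\bibitem[LMZ26]{LMZ26} J. Lee, A. Mehrotra and M. Zampetakis. A note on non-negative $L_1$-approximating polynomials. arXiv:2605.08072, 2026.
\bibitem[MN14]{MN14} M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. {\em Publications Math\'ematiques de l'IH\'ES} 119, 2014.
\bibitem[OD14]{OD14} R. O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[PSW26]{PSW26} L. Pesenti, L. Slot and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.
\bibitem[PT26]{PT26} D. Pellegrino and E. Teixeira. Polynomial growth of complex polynomial Bohnenblust--Hille constants. arXiv:2608.16584, 2026.
\bibitem[STV26]{STV26} J. Slote, C.-K. Tseng and A. Volberg. An $m^{2.943}$ Bohnenblust--Hille bound on the Boolean cube. arXiv:2609.21144, 2026.
\end{thebibliography}

\end{document}
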